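# A Short Proof of the Student t Approximation to Symmetric α-stable Lévy Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bayesian Additive Regression Kernels (BARK) replaces a symmetric α-stable Lévy random field by a Poisson sum of kernels with $t_\alpha$ coefficients. Ouyang, Clyde and Wolpert proved that the error of this replacement tends to zero in mean square. We give a short proof of their theorem, for every $0<\alpha<2$ and every square integrable kernel. The error is a single compensated Poisson integral, and its variance is read off from one derivative. The variance is exactly $\alpha\epsilon^2/(2-\alpha)$ times the expected number of kernels times the squared norm of the kernel, where $\epsilon$ is the scale of the $t_\alpha$ distribution. The same identity shows that the field is well defined, and the stable law follows by monotone convergence.

**Key words:** Bayes; Kernel Regression; symmetric α-stable Lévy random field; Poisson thinning; Student t distribution.

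## 1 Introduction

In kernel regression, the mean of a response $Y$ at a covariate value $\mathbf x$ is modeled as

$$f(\mathbf x)=\sum_j\beta_jK(\mathbf x,\chi_j),$$

with coefficients $\beta_j\in\mathbb R$ and locations $\chi_j$ in a space $\mathbb X$. One way to place a prior distribution on $f$ is to let the pairs $(\beta_j,\chi_j)$ be the points of a Poisson random measure. A symmetric α-stable (SαS) prior has infinitely many such points. Computation can retain only finitely many, so we need to know how much is lost with the rest.

The usual remedy is to discard the points with $|\beta_j|\le\epsilon$. Tu *et al.* (2006) found the mean square error of this truncation, and Wolpert *et al.* (2011, Theorem 2) proved convergence in probability for general Lévy measures. Alternatively, points may be discarded at random, as in the rejection method of Rosiński (2001). Yuan and Kawai (2021) survey such schemes and the use of the Poisson isometry to evaluate their errors. For BARK, Ouyang *et al.* (2008) chose the rejection probability so that the retained coefficients have a $t_\alpha$ distribution; see also Ouyang (2008). Their Theorem 1 states that the full field is SαS and that the error tends to zero in $L_2$.

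Their proof cuts the field at $|\beta|=1$ into four integrals and removes two by symmetry. This leaves an error with a compensated part and an uncompensated part. They then cut the variance integral at a second threshold and bound its two pieces separately. The stable law is taken from the general formula for the characteristic function of a Lévy random field.

In this paper, we keep two ingredients of that proof, symmetry and the Poisson isometry, and dispense with both cuts, the piecewise bounds and the general formula. The new ingredient is an identity: the second moment of the discarded points is a fixed multiple of the expected number of retained points. It comes from the integration by parts familiar for Pearson densities (Diaconis and Zabell, 1991), with the divergent term subtracted. This one identity justifies every stochastic integral in the theorem and evaluates the error. To our knowledge, the exact error had been given only for $\alpha=1$.

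Section 2 states the theorem and its consequences for choosing the prior, and Section 3 concludes. Appendix A lists the textbook facts that we use, and Appendix B contains the whole proof.

## 2 The Student t Approximation

### 2.1 Symmetric α-stable Lévy Random Fields

Fix $0<\alpha<2$, $\gamma>0$ and a probability measure $\pi_\chi$ on $\mathbb X$. Write $\|\cdot\|_2$ for the norm of $L_2(\mathbb X,\pi_\chi)$. On $\mathbb R\times\mathbb X\times(0,1)$, with the null set $\{\beta=0\}$ ignored, define

$$\nu(d\beta,d\chi,du)=\gamma c_\alpha|\beta|^{-1-\alpha}\,d\beta\,\pi_\chi(d\chi)\,du,\qquad c_\alpha=\frac{\alpha}{\pi}\Gamma(\alpha)\sin\frac{\pi\alpha}{2}.$$

Let $\mathcal N\sim\mathrm{Po}(\nu)$ be a Poisson random measure and $\tilde{\mathcal N}=\mathcal N-\nu$ its compensated version. We write $\mathcal N[h]$, $\tilde{\mathcal N}[h]$ and $\nu[h]$ for the corresponding integrals of a function $h$. The law $\mathrm{St}(\alpha,0,\gamma^*,0)$ is the one with characteristic function $\exp(-\gamma^*|t|^\alpha)$.

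For $\epsilon>0$, the retained and discarded regions are

$$A_\epsilon=\left\{u<(1+\alpha\epsilon^2\beta^{-2})^{-(\alpha+1)/2}\right\},\qquad D_\epsilon=A_\epsilon^c.$$

Put $q_\epsilon(\beta)=(\beta^2+\alpha\epsilon^2)^{-(\alpha+1)/2}$. Integrating out $u$ over $A_\epsilon$ and over $D_\epsilon$ gives, respectively, the intensities

$$\gamma c_\alpha\,q_\epsilon(\beta)\,d\beta\,\pi_\chi(d\chi)\qquad\text{and}\qquad\gamma c_\alpha\left\{|\beta|^{-1-\alpha}-q_\epsilon(\beta)\right\}d\beta\,\pi_\chi(d\chi).\tag{1}$$

The function $q_\epsilon$ is proportional to the $t_\alpha$ density with scale $\epsilon$. Hence the number of retained points is Poisson with finite mean

$$\nu_\epsilon^+=\nu(A_\epsilon)=\frac{2\gamma c_\alpha M_\alpha}{(\alpha\epsilon^2)^{\alpha/2}},\qquad M_\alpha=\int_0^\infty(1+s^2)^{-(\alpha+1)/2}\,ds=\tfrac12B\!\left(\tfrac12,\tfrac\alpha2\right).\tag{2}$$

The following is Theorem 1 of Ouyang *et al.* (2008), strengthened by the equality (5).

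**Theorem 1.** *For every $g\in L_2(\mathbb X,\pi_\chi)$ and $\epsilon>0$, the random variables*

$$\mathcal L[g]=\mathcal N\big[(\beta-\sin\beta)\,g(\chi)\big]+\tilde{\mathcal N}\big[g(\chi)\sin\beta\big],\tag{3}$$

$$\mathcal L_\epsilon[g]=\mathcal N\big[\beta\,g(\chi)\,1_{A_\epsilon}\big]\tag{4}$$

*are well defined, and*

$$\mathbb E\big|\mathcal L[g]-\mathcal L_\epsilon[g]\big|^2=\frac{\alpha\epsilon^2}{2-\alpha}\,\nu_\epsilon^+\,\|g\|_2^2.\tag{5}$$

*In particular, $\mathcal L_\epsilon[g]-\mathcal L[g]\to0$ in $L_2$ as $\epsilon\to0$. Moreover, $\mathcal L[g]\sim\mathrm{St}(\alpha,0,\gamma^*,0)$, where $\gamma^*=\gamma\int_{\mathbb X}|g|^\alpha\,d\pi_\chi$.*

Appendix B gives the proof, which uses nothing from the rest of this section.

### 2.2 Squared Discrepancy

Substituting (2) into (5) gives

$$\mathbb E\big|\mathcal L[g]-\mathcal L_\epsilon[g]\big|^2=2\gamma c_\alpha C_\alpha\,\epsilon^{2-\alpha}\|g\|_2^2,\qquad C_\alpha=\frac{\alpha^{1-\alpha/2}M_\alpha}{2-\alpha}.$$

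For $\alpha=1$ this is $\gamma\epsilon\|g\|_2^2$, the value in equation (13) of Ouyang *et al.* (2008).

Their equation (12) is an upper bound for $C_\alpha$, which we can also recover. The integrand in (2) is at most $\min(1,s^{-1-\alpha})$, so $M_\alpha\le1+1/\alpha$. The substitution $x=s/\sqrt{1+s^2}$ gives

$$M_\alpha=\int_0^1(1-x^2)^{\alpha/2-1}dx\le\int_0^1(1-x)^{\alpha/2-1}dx=\frac2\alpha.$$

Together these yield $\alpha(M_\alpha-1)\le\min(1,2-\alpha)\le(1+\alpha)(2-\alpha)/2$, and therefore

$$C_\alpha\le\frac{(1+\alpha)\,\alpha^{-\alpha/2}}{2}+\frac{\alpha^{1-\alpha/2}}{2-\alpha}.\tag{6}$$

Their printed bound has $\alpha^{\alpha/2}$ in place of $\alpha^{-\alpha/2}$. That version follows from (6) when $\alpha\ge1$, but Table 1 shows that it fails at $\alpha=1/2$. The slip does not affect their theorem.

| $\alpha$ | Exact $C_\alpha$ | Bound (6) | Printed bound |
|---|---|---|---|
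| 0.5 | 1.039 | 1.288 | 1.027 |
| 1.0 | 1.571 | 2.000 | 2.000 |
| 1.5 | 2.652 | 3.136 | 3.908 |

Table 1: The constant in the squared discrepancy.

### 2.3 Elicitation

Ouyang *et al.* (2008) choose $\gamma$ and $\epsilon$ from the expected number of kernels and a bound on the error. With (5), both targets can be met exactly. To have $m$ kernels on average and mean square error $\eta\|g\|_2^2$, take

$$\epsilon^2=\frac{(2-\alpha)\eta}{\alpha m},\qquad\gamma=\frac{m(\alpha\epsilon^2)^{\alpha/2}}{2c_\alpha M_\alpha}.$$

For example, $\alpha=1$, $m=20$ and $\eta=0.05$ give their suggested values $\epsilon=0.05$ and $\gamma=1$.

## 3 Discussion

We have derived the approximation theorem for BARK from one identity between the retained and the discarded points. Only that identity needs the particular form of the $t_\alpha$ density. Step 2 of the proof applies to any retained region $A$ that is defined through $(|\beta|,u)$ and for which $1_A+\beta^21_{A^c}$ is $\nu$-integrable.

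For example, take $A=\{|\beta|>\epsilon\}$. Then $\nu(A)=2\gamma c_\alpha\epsilon^{-\alpha}/\alpha$ and $\nu[\beta^21_{A^c}]=2\gamma c_\alpha\epsilon^{2-\alpha}/(2-\alpha)$. This recovers the truncation error of Tu *et al.* (2006), and shows that it too has the form (5), with $\nu(A)$ in place of $\nu_\epsilon^+$.

## Appendices

## A Poisson Integrals

We use three basic properties of a Poisson random measure with σ-finite intensity $\nu$ (see Last and Penrose, 2017, Chapters 2, 3 and 12).

**(P1)** If $h\in L_1(\nu)$, the sum $\mathcal N[h]$ converges absolutely almost surely, since $\mathbb E\,\mathcal N[|h|]=\nu[|h|]$.

**(P2)** The compensated integral is the linear map on $L_2(\nu)$ that satisfies $\mathbb E\,\tilde{\mathcal N}[h]^2=\nu[h^2]$ and equals $\mathcal N[h]-\nu[h]$ for $h\in L_1(\nu)\cap L_2(\nu)$.

**(P3)** If $\nu(A)<\infty$ and $h$ is real and measurable, then $\mathcal N[h1_A]$ is a sum of a Poisson number of i.i.d. terms, so that $\mathbb E\,e^{i\mathcal N[h1_A]}=\exp\int_A(e^{ih}-1)\,d\nu$.

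The constant $c_\alpha$ is the usual normalization, chosen so that

$$c_\alpha\int_{\mathbb R}(1-\cos z\beta)\,|\beta|^{-1-\alpha}\,d\beta=|z|^\alpha,\qquad z\in\mathbb R.\tag{7}$$

To check this, scale to $z=1$ and insert $\Gamma(1+\alpha)|\beta|^{-1-\alpha}=\int_0^\infty s^\alpha e^{-s|\beta|}ds$. By Tonelli's theorem and Euler's reflection formula, the integral in (7) is then

$$\frac{2}{\Gamma(1+\alpha)}\int_0^\infty\frac{s^{\alpha-1}}{1+s^2}\,ds=\frac{\pi}{\Gamma(1+\alpha)\sin(\pi\alpha/2)}=\frac1{c_\alpha}.$$

## B Proof of Theorem 1

Write $A=A_\epsilon$, $D=D_\epsilon$ and $a=\alpha\epsilon^2$.

**Step 1: One derivative.** For $\beta>0$,

$$\frac{d}{d\beta}\Big[\beta^{2-\alpha}-\beta(\beta^2+a)^{(1-\alpha)/2}\Big]=(2-\alpha)\,\beta^2\big\{\beta^{-1-\alpha}-q_\epsilon(\beta)\big\}-a\,q_\epsilon(\beta).$$

The function in square brackets vanishes at $0$. It also vanishes at infinity, where it equals $\beta^{2-\alpha}\{1-(1+a\beta^{-2})^{(1-\alpha)/2}\}=O(\beta^{-\alpha})$. On the right, the first term is nonnegative and the second is integrable. Integrating over $(0,\infty)$ and using (1), we obtain

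$$\nu[\beta^21_D]=\frac{a}{2-\alpha}\,\nu(A)<\infty.\tag{8}$$

**Step 2: The error.** Set

$$w=1_A+\beta^21_D,\qquad h=(\beta1_D-\sin\beta)\,g.$$

By (8) and the product form of (1), both $w|g|$ and $wg^2$ are $\nu$-integrable. Since $\beta^21_D\le w$ and $\sin^2\beta\le w$, the functions $\beta g1_D$ and $g\sin\beta$ lie in $L_2(\nu)$, and so does their difference $h$. Since $|\sin\beta|\le1$ and $|\beta-\sin\beta|\le\beta^2$ for all real $\beta$, we have $|h|\le w|g|$, so $h\in L_1(\nu)$ as well.

The first integrand in (3) is $h+\beta g1_A$, and $A$ contains finitely many points of $\mathcal N$. Thus (3) and (4) are well defined, by (P1) and (P2). Because $h$ is odd in $\beta$, we have $\nu[h]=0$, and (P2) gives

$$\mathcal L[g]-\mathcal L_\epsilon[g]=\mathcal N[h]+\tilde{\mathcal N}[g\sin\beta]=\tilde{\mathcal N}[h+g\sin\beta]=\tilde{\mathcal N}[\beta g1_D].$$

The last variable has second moment $\nu[\beta^21_D]\,\|g\|_2^2$, so (8) proves (5). By (2) this is a constant times $\epsilon^{2-\alpha}$, which tends to zero.

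**Step 3: The law.** By Step 2, $\mathcal L_\epsilon[g]\to\mathcal L[g]$ in probability, so the characteristic functions converge. We finish with the classical compound Poisson limit (as in Sato, 1999, Section 8). By (P3), (1) and the symmetry of $q_\epsilon$,

$$\mathbb E\,e^{it\mathcal L_\epsilon[g]}=\exp\left\{-\gamma c_\alpha\int_{\mathbb X}\int_{\mathbb R}\big(1-\cos(t\beta g(\chi))\big)\,q_\epsilon(\beta)\,d\beta\,\pi_\chi(d\chi)\right\}.$$

As $\epsilon\downarrow0$, $q_\epsilon(\beta)$ increases to $|\beta|^{-1-\alpha}$. Monotone convergence and (7) give $\mathbb E\,e^{it\mathcal L[g]}=\exp(-\gamma^*|t|^\alpha)$, where $\gamma^*$ is finite because $|g|^\alpha\le1+g^2$. ∎
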